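\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Or}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\bp}{\mathbf p}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{A doubly exponential lower bound for learning\\
boundary-induced gauge invariants of Lindbladians}
\author{Claude}
\date{Autonomous unpublished manuscript}

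\begin{document}
\maketitle

\begin{abstract}
Unknown state-preparation-and-measurement (SPAM) noise hides many coefficients of a local Lindbladian behind a gauge freedom, but on the boundary of the physical set complete positivity can fix the gauge. Flammia, Sinha, and Tong asked whether the resulting boundary-induced invariants can be learned efficiently with trusted single-qubit control. We show that in general they cannot. We construct a one-parameter family of nearest-neighbor Lindbladians on $N$ qubits with a two-qubit Hamiltonian coefficient that is gauge invariant, and identifiable under independent depolarizing SPAM noise. Estimating it to any sufficiently small error $\epsilon$ nevertheless requires total evolution time at least $(16\epsilon)^{-2^{N-1}}/300$. The bound is unconditional, covers adaptive protocols, and holds for arbitrarily weak SPAM noise, with a threshold on $\epsilon$ that depends only on the noise strength. The exponent $2^{N-1}$ is exact for this family. For SPAM noise that is only locally visible, we also give a four-qubit invariant that cannot be learned at all.

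Conversely, when all SPAM visibilities are positive, every boundary-induced invariant of a bounded-degree local Lindbladian can be learned from $\Or(\epsilon^{-\nu})$ experiments, with an instance-dependent prefactor and $\nu=2^{\Or(N^2)}$. On chains with uncorrelated SPAM noise the worst-case exponent is $2^{\Theta(N)}$. The invariants covered by the two sufficient conditions of Flammia, Sinha, and Tong need only $\widetilde\Or(\epsilon^{-2}\log N)$ experiments.
\end{abstract}

\tableofcontents

\section{Introduction}

An experiment on an open quantum system probes its Lindbladian only in combination with a noisy preparation and a noisy measurement. If the two noise channels are unknown, a similarity transformation of the Lindbladian can be offset by changing them. This gauge freedom is familiar from gate-set tomography \cite{BK13,GST} and Pauli noise learning \cite{Chen23}. Flammia, Sinha, and Tong \cite{FST} determined its effect on a bounded-degree local Lindbladian
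\begin{equation}
\label{eq:lindbladian}
\cL[\rho]=-i\sum_{P\neq I}h_P[P,\rho]+\sum_{P,Q\neq I}\alpha_{P,Q}\Bigl(P\rho Q-\frac12\{QP,\rho\}\Bigr)
\end{equation}
when only single-qubit gates are trusted. Some components are invariant for every Lindbladian, and these can be learned from $\widetilde\Or(\epsilon^{-2}\log N)$ experiments. All the others, including every Hamiltonian coefficient of weight two or more, are ambiguous for almost every Lindbladian.

The exceptions matter, because a model in which some error process is absent has a singular Kossakowski matrix $\alpha=(\alpha_{P,Q})$. The constraint $\alpha\succeq0$ can then exclude every gauge transformation that would change a given coefficient. Ref.~\cite{FST} calls this \emph{boundary-induced gauge invariance} and gives two sufficient conditions for it. It leaves as a central open problem the efficient learning of such invariants, along with their stability under weak additional dissipation. We therefore ask:
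\begin{quote}
\emph{When complete positivity fixes the value of a coefficient, how many experiments does it take to find that value?}
\end{quote}

\subsection{Our results}

We use the access model of Ref.~\cite{FST}. Experiments interleave the unknown evolution with ideal single-qubit gates, and there are no ancillas. The SPAM noise is \emph{locally visible} if its visibilities on sets no larger than the locality are bounded below, which is the assumption made there. It is \emph{fully visible} if its visibilities on all sets are positive, as they are for independent partial depolarization (Definition~\ref{def:spam}).

\paragraph{A doubly exponential lower bound.}
Our main result is that an identifiable invariant can be out of reach on a very short chain.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:fragile}]
For every $N\geq3$ there is a one-parameter family of nearest-neighbor Lindbladians on which $h_{Z_2Z_3}$ is a boundary-induced invariant, and is identifiable under fully visible SPAM noise. Under unknown independent depolarizing SPAM noise, estimating it to error $\epsilon$ takes total evolution time
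\[
\bigl(\Theta(1/\epsilon)\bigr)^{2^{N-1}}
\]
up to logarithmic factors, for $\epsilon$ below a threshold set by the allowed SPAM strength. Adding a single Pauli error of rate $2\cdot3^{-2^N}$ to one member of the family makes this coefficient ambiguous by more than $1/72$.
\end{theorem}

For example, with eight qubits, single-qubit visibilities at least $1/4$, and $\epsilon=1/144$, the required time exceeds $10^{119}$. The dynamics itself is well conditioned. Every member of the family relaxes to the maximally mixed state at a constant rate, and its nonzero Kossakowski eigenvalues lie in $[1/4,7/4]$.

The mechanism is as follows. Our Lindbladians have no single-qubit $Y$ errors, so positivity forces the corresponding rows of $\alpha$ to vanish in every physical gauge. We choose the couplings so that, if the gauge rescales qubit $j$ by $r_j$, these rows vanish exactly when
\begin{equation}
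\label{eq:heron}
r_{j+1}=\frac12\Bigl(r_j+\frac1{r_j}\Bigr)\quad(1\leq j<N),\qquad r_N=1.
\end{equation}
The only positive solution is $r_j\equiv1$, so the gauge is fixed. However, the recursion is Newton's iteration for the square root of $1$, which converges quadratically. Starting from $r_1=2$ changes the Hamiltonian by a constant and misses the last condition by only about $3^{-2^{N-1}}$. Repairing this defect gives a second physical Lindbladian that is almost indistinguishable from the first.

Quadratic convergence requires tuned couplings. An exponential lower bound persists on an open subset of a $3(N-1)$-dimensional family (Theorem~\ref{thm:open}).

\paragraph{Invariance without identifiability.}
Under local visibility alone, no number of experiments need suffice.

\begin{theorem}[Informal version of Theorem~\ref{thm:blind}]
There are two four-qubit nearest-neighbor Lindbladians with different Hamiltonians such that every coefficient of each is gauge invariant, and yet suitable locally visible SPAM noise makes their outcome distributions identical in every experiment.
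\end{theorem}

\paragraph{Upper bounds.}
Full visibility removes the last obstruction, and the conditions of Ref.~\cite{FST} remove both.

\begin{theorem}[Informal version of Theorems~\ref{thm:ceiling} and~\ref{thm:efficient}]
Consider a bounded-degree local Lindbladian. Under fully visible SPAM noise, each boundary-induced invariant can be enclosed in a confidence interval of length $\epsilon$ using $C\epsilon^{-\nu}$ experiments, where $C$ depends on the instance and $\nu=2^{\Or(N^2)}$. For chains with uncorrelated SPAM noise, the optimal worst-case exponent is $2^{\Theta(N)}$. Under locally visible SPAM noise, all Hamiltonian coefficients that satisfy either sufficient condition of Ref.~\cite{FST} can be learned using $\widetilde\Or(\epsilon^{-2}\log N)$ experiments.
\end{theorem}

\subsection{Related work on positivity constraints and lower bounds}

\paragraph{Identifiability under unknown SPAM.}
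The closest work is Ref.~\cite{FST}. We take from it the model, the SPAM-cancelling experiment, and the observation that a zero diagonal entry of $\alpha$ forces a zero row in every physical gauge. Sinha \cite{Sinha} treats trusted multi-qubit control, to which our lower bounds do not apply. Xu, Liu, and Chen \cite{XLC} extend the pattern transfer graph of Ref.~\cite{Chen23} to general dynamics and show that its cycles describe the learnable multiplicative combinations of transfer-matrix entries. They also learn pure Hamiltonians up to signs and analyze weak noise around a known Hamiltonian, while noting that singular Kossakowski matrices need separate treatment. Our upper bounds use such cycle products. That complete positivity can restrict a gauge in complicated ways was already recognized in gate-set tomography \cite{BK13,GST}.

\paragraph{Lower bounds for Lindbladian learning.}
The bounds for local Lindbladians in Refs.~\cite{Arad,ChenYu} are polynomial in $N$ and $1/\epsilon$. The impossibility result of Ref.~\cite{FST} concerns coefficients that differ between exactly equivalent models. We are not aware of an earlier doubly exponential lower bound for an identifiable coefficient of a local Lindbladian.

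\paragraph{Techniques from other settings.}
Repeated squaring is the classical source of large exponents in {\L}ojasiewicz inequalities and semidefinite error bounds \cite{Kollar,Sturm,BM}. What is new here is its realization by the gauge of a nearest-neighbor Lindbladian, together with a bound against all adaptive experiments. One step of that bound uses the two-sided master equation \cite{Molmer}. Our general upper bound rests on a theorem of Basu and Mohammad-Nezhad \cite{BM}.

\section{Preliminaries}
\label{sec:prelim}

Pauli operators are tensor products of $I,X,Y,Z$. We write $P\star Q$ for the Pauli operator proportional to $PQ$, and set $\langle P,Q\rangle=0$ if $P,Q$ commute and $\langle P,Q\rangle=1$ otherwise. The restriction of $P$ to a set $R$ of qubits is $P_R$. The map $\rho\mapsto U\rho V$ is denoted by $U\cdot V$, and $\cD_J=J\cdot J^\dagger-\frac12\{J^\dagger J,\cdot\}$.

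A superoperator $\cL$ has an expansion $\sum_{U,V}\chi_{U,V}\,U\cdot V$ and a transfer matrix $T_{PQ}=2^{-N}\Tr[P\cL[Q]]$. If it preserves Hermiticity and annihilates the trace, it has the form \eqref{eq:lindbladian} with
\begin{equation}
\label{eq:read}
\alpha_{P,Q}=\chi_{P,Q},\qquad h_P=\Im\chi_{I,P}\qquad(P,Q\neq I),
\end{equation}
and it is a Lindbladian exactly when $\alpha\succeq0$. A \emph{component} is a coefficient $h_P$ or the real or imaginary part of some $\alpha_{P,Q}$.

A \emph{gauge} is a map $\cG[P]=g_{\supp P}P$ with real nonzero factors and $g_\varnothing=1$. These are all the invertible trace- and Hermiticity-preserving maps that commute with single-qubit control \cite[Proposition~10]{FST}. We abbreviate $g_{\supp P}$ to $g_P$, and likewise for other quantities indexed by sets. Conjugation by $\cG$ multiplies $T_{PQ}$ by $g_P/g_Q$. For $r\in(0,\infty)^N$, the product gauge $\cS_r$ has factors $g_S=\prod_{j\in S}r_j$. When all $r_j\leq1$, it is a product of depolarizing channels.

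The \emph{sector} $\mathsf V_R=\operatorname{span}\{U\cdot V:U\star V=R\}$ consists of the superoperators with $T_{PQ}=0$ unless $P\star Q=R$. Hence conjugation by a gauge preserves each sector and fixes $\mathsf V_I$ pointwise. In particular it fixes every $\alpha_{P,P}$ \cite[Lemma~30]{FST}.

For probability distributions $p,q$, the Hellinger distance $H$ is the metric defined by $H^2=1-\sum_o\sqrt{p(o)q(o)}$. It is related to the total variation distance by $H^2\leq\mathrm{TV}\leq\sqrt2H$.

\section{Problem setup}

As in Ref.~\cite{FST}, a \emph{bounded-degree local} Lindbladian has coefficients of modulus at most $1$, and each of its terms is supported in one of a known collection of patches. Each patch has at most $\mathsf k=\Or(1)$ qubits and meets at most $\mathsf d=\Or(1)$ others. On a \emph{chain}, the patches are the edges $\{j,j+1\}$ and $\mathsf k=2$.

A \emph{model} consists of a Lindbladian $\cL$, an initial state $\rho_0$, and a measurement-noise channel $\cE$. An \emph{experiment} prepares $\rho_0$, alternates evolution under $\cL$ with layers of single-qubit unitaries, applies $\cE$, and measures all qubits in the computational basis. A \emph{protocol} runs a bounded number of experiments, chosen adaptively and possibly at random. Its number of experiments and its total evolution time are maximized over runs.

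\begin{definition}[Visibility]
\label{def:spam}
For $S\subseteq[N]$ let $Z_S=\prod_{j\in S}Z_j$, and let
\[
s_S=\Tr[Z_S\rho_0],\qquad m_S=2^{-N}\Tr\bigl[Z_S\cE^\dagger[Z_S]\bigr].
\]
The SPAM noise is \emph{locally visible} if $s_S,m_S\geq\kappa$ for all $|S|\leq\mathsf k$, where $\kappa>0$ is a known constant. It is \emph{fully visible} if $s_S,m_S>0$ for all $S$. It is \emph{uncorrelated} if it is fully visible and $s_S=\prod_{j\in S}s_{\{j\}}$, $m_S=\prod_{j\in S}m_{\{j\}}$.
\end{definition}

\begin{definition}[Invariance at a Lindbladian]
A component $f$ is \emph{invariant at $\cL$} if $f(\cG\cL\cG^{-1})=f(\cL)$ for every gauge $\cG$ with positive factors such that $\cG\cL\cG^{-1}$ is a Lindbladian. We call $\cL$ \emph{rigid} if every component is invariant at $\cL$.
\end{definition}

Two-qubit Hamiltonian coefficients are generically gauge dependent \cite{FST}, so for them this is boundary-induced invariance.

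All our estimators use the following form of the experiment in \cite[Section~5.2.2]{FST}.

\begin{lemma}[Pauli signals]
\label{lem:signals}
For Pauli operators $P,Q$ and $t\geq0$, there is a randomized experiment of duration $t$ with a $\pm1$ output of mean $F_{PQ}(t)=m_Ps_Q(e^{tT})_{PQ}$. In particular,
\begin{equation}
\label{eq:signals}
F_{PP}(0)=m_Ps_P,\qquad \dot F_{PQ}(0)=m_Ps_QT_{PQ}.
\end{equation}
If $\cL$ is bounded-degree local and $P,Q$ have weight at most $w$, both numbers can be estimated to error $\xi\leq1$, with probability $1-\delta$, from $\Or(\xi^{-2}\log^4(2/\xi)\log(2/\delta))$ experiments of duration $\Or(1)$. The constants depend only on $w,\mathsf k,\mathsf d$. Pairs with disjoint joint supports can share experiments.
\end{lemma}

\begin{proof}
Use single-qubit Clifford gates to rotate $Z_{\supp Q}$ to $Q$ after preparation, and $P$ to $Z_{\supp P}$ before measurement. Apply independent uniformly random Paulis $R_0,R_1$ just before and just after the evolution. Output the parity on $\supp P$ times $(-1)^{\langle Q,R_0\rangle+\langle P,R_1\rangle}$. Averaging replaces the state by $2^{-N}s_QQ$ and the observable by $m_PP$, which gives the stated mean. Clifford gates on other qubits do not affect this calculation.

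By \cite[Appendix~A]{FST}, $\|(\cL^\dagger)^n[P]\|_\infty\leq C_0\,n!\,C_1^n$ with constants depending only on $w,\mathsf k,\mathsf d$. Thus $F_{PQ}$ is analytic and bounded by $2C_0$ on the disk $|t|\leq1/(2C_1)$. This disk contains the Bernstein ellipse of parameter $2$ around $[0,1/(3C_1)]$. For a signal bounded on such an ellipse, \cite[Lemma~28]{FST} estimates the derivative at zero with the stated number of samples, at times whose distribution does not depend on the signal. Hoeffding's inequality handles $F_{PP}(0)$.
\end{proof}

\begin{corollary}
\label{cor:equivalent}
Suppose a model has fully visible SPAM noise, and a second model, marked by primes, has the same outcome distributions in all experiments. Then $\cL'=\cG\cL\cG^{-1}$ with $g_S=s'_S/s_S$.
\end{corollary}

\begin{proof}
By \eqref{eq:signals}, $m'_Ss'_S=m_Ss_S\neq0$. The ratio $\dot F_{PQ}(0)/F_{PP}(0)$ then equals both $(s_Q/s_P)T_{PQ}$ and $(s'_Q/s'_P)T'_{PQ}$.
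\end{proof}

\section{A chain whose gauge is fixed by positivity}

This section introduces the family from which all our examples are drawn. We determine which gauges preserve physicality, and then bound the statistical distance between members that are almost gauge equivalent. Throughout, $N\geq3$.

\subsection{The construction}

Define five single-qubit superoperators by their nonzero actions on the Pauli basis:
\begin{gather*}
\mathcal A:I\mapsto Z,\qquad \mathcal B:Z\mapsto I,\qquad \mathcal C:X\mapsto Y,\ Y\mapsto-X,\\
\mathcal F:X\mapsto Y,\ Y\mapsto X,\qquad \Pi:X\mapsto X,\ Y\mapsto Y.
\end{gather*}
Conjugation by a single-qubit gauge with factor $r$ multiplies $\mathcal A$ by $r$, divides $\mathcal B$ by $r$, and fixes the other three. Evaluating on $I,X,Y,Z$ shows that
\begin{gather*}
\mathcal A+\mathcal B=\tfrac12(Z\cdot I+I\cdot Z),\qquad \mathcal A-\mathcal B=-\tfrac i2(X\cdot Y-Y\cdot X),\\
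\mathcal C=-\tfrac i2(Z\cdot I-I\cdot Z),\qquad \mathcal F=\tfrac12(X\cdot Y+Y\cdot X),\qquad \Pi=\tfrac12(I\cdot I-Z\cdot Z).
\end{gather*}
On two qubits, define a coupling term and an end term by
\begin{align*}
\cK(a,b,c,d)&=(a\mathcal A+b\mathcal B)\otimes\mathcal C+\mathcal F\otimes(c\mathcal A-d\mathcal B),\\
\cM(r)&=\Pi\otimes(r\mathcal A+r^{-1}\mathcal B)=\tfrac12(r+r^{-1})\cM_++\tfrac12(r-r^{-1})\cM_-,
\end{align*}
where the parameters are real and $\cM_\pm=\Pi\otimes(\mathcal A\pm\mathcal B)$. These maps preserve Hermiticity, annihilate the trace, and send the identity to zero. Multiplying out gives
\begin{equation}
\label{eq:K}
\begin{aligned}
8\cK={}&-i(a+b)\,(ZZ\cdot II-II\cdot ZZ-ZI\cdot IZ+IZ\cdot ZI)\\
&+\bigl[(c-d)-(a-b)\bigr](XZ\cdot YI+YI\cdot XZ)\\
&+\bigl[(c-d)+(a-b)\bigr](XI\cdot YZ+YZ\cdot XI)\\
&-i(c+d)\,(XX\cdot YY-YY\cdot XX-XY\cdot YX+YX\cdot XY)
\end{aligned}
\end{equation}
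and
\begin{equation}
\label{eq:M}
\begin{aligned}
4\cM_+&=IZ\cdot II+II\cdot IZ-ZZ\cdot ZI-ZI\cdot ZZ,\\
4\cM_-&=-i\,(IX\cdot IY-IY\cdot IX-ZX\cdot ZY+ZY\cdot ZX).
\end{aligned}
\end{equation}
A single-qubit $Y$ occurs only in the second line of \eqref{eq:K} and in $\cM_-$.

\begin{definition}[Balanced chains]
A list $\bp=(a_j,b_j,c_j,d_j)_{j=1}^{N-1}$ is \emph{balanced} if $a_j-b_j=c_j-d_j$ for all $j$. It is \emph{admissible} if, in addition, its entries lie in $[-1,1]$ and all $a_j,c_j$ are nonzero. Let $\mathsf D$ be the set of nonidentity Paulis supported within an edge, other than $Y_1,\dots,Y_N$. Define
\begin{equation}
\label{eq:Lp}
\cL_\bp=\sum_{P\in\mathsf D}\cD_P+\sum_{j=1}^{N-1}\cK_j+\cM_+,
\end{equation}
where $\cK_j=\cK(a_j,b_j,c_j,d_j)$ acts on qubits $j,j+1$. End terms always act on qubits $N-1,N$.
\end{definition}

\begin{lemma}
\label{lem:physical}
For admissible $\bp$, the generator $\cL_\bp$ is a unital Lindbladian on the chain, with coefficients of modulus at most $1$ and
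\begin{equation}
\label{eq:h}
h_{Z_jZ_{j+1}}=(a_j+b_j)/8.
\end{equation}
Its Kossakowski matrix vanishes outside $\mathsf D\times\mathsf D$, and this block has eigenvalues in $[1/4,7/4]$.
\end{lemma}

\begin{proof}
Read off the coefficients from \eqref{eq:read}, \eqref{eq:K}, and \eqref{eq:M}. Balance removes the second line of \eqref{eq:K}, so only labels in $\mathsf D$ occur. All diagonal entries on $\mathsf D$ equal $1$. The row of $Z_j$ has at most three nonzero off-diagonal entries, each of modulus at most $1/4$. Every other row has at most one, of modulus at most $1/2$. Gershgorin's theorem gives the eigenvalue bound.
\end{proof}

For $r\in(0,\infty)^N$, let $r\bp=(r_ja_j,\,b_j/r_j,\,r_{j+1}c_j,\,d_j/r_{j+1})_j$. The transformation rules for $\mathcal A$ and $\mathcal B$ give
\begin{equation}
\label{eq:conj}
\cS_r\cL_\bp\cS_r^{-1}=\cL_{r\bp}+\cM(r_N)-\cM_+.
\end{equation}

\subsection{Gauges that preserve physicality}

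A general gauge has $2^N-1$ parameters and need not preserve locality. We show that, on our family, the physical ones act as product gauges.

\begin{proposition}
\label{prop:orbit}
Let $\bp$ be admissible, and let $\cG$ be a gauge with $g_S>0$ for $|S|\leq2$. If $\cL'=\cG\cL_\bp\cG^{-1}$ is a Lindbladian, then $\cL'=\cL_{r\bp}$ for some $r\in(0,\infty)^N$ satisfying
\begin{equation}
\label{eq:recursion}
r_N=1,\qquad a_jr_j-\frac{b_j}{r_j}=c_jr_{j+1}-\frac{d_j}{r_{j+1}}\quad(1\leq j<N).
\end{equation}
In particular, $\cL_\bp$ is rigid if all entries of $\bp$ are nonnegative.
\end{proposition}

\begin{proof}
We first show that $\cL'$ is local. The Pauli noise in \eqref{eq:Lp} lies in $\mathsf V_I$ and is unchanged. The conjugates $\cK_j'$ and $\cM'$ of $\cK_j$ and $\cM_+$ are the parts of $\cL'$ in the sectors $\mathsf V_{Z_jZ_{j+1}}$ and $\mathsf V_{Z_N}$. The matrix $\alpha'\succeq0$ has the same diagonal as $\alpha$, so
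\begin{equation}
\label{eq:zero}
\alpha'_{U,V}=0\quad\text{unless }U,V\in\mathsf D.
\end{equation}
Consider a term $U\cdot V$ of $\cK'_j$. Its two labels differ exactly on qubits $j,j+1$, and by \eqref{eq:zero} each is supported within some edge. If they were nontrivial on a qubit $i<j$, both would be trivial on $j+1$, a contradiction. The case $i>j+1$ is symmetric. Hence $\cK'_j$ acts only on qubits $j,j+1$. In the same way, $\cM'$ acts only on qubits $N-1,N$.

Next we identify $r$. For every Pauli $W$ on the remaining qubits, $\cK_j$ sends $IX\otimes W$ to $a_jZY\otimes W$ and $XI\otimes W$ to $c_jYZ\otimes W$. The corresponding entries of $\cK'_j$ cannot depend on $W$. Since $a_j\neq0$, the ratio $g_{S\cup\{j\}}/g_S$ is therefore constant over the sets $S\not\ni j$ that contain $j+1$. Since $c_{j-1}\neq0$, it is also constant over the sets $S\not\ni j$ that contain $j-1$. For $1<j<N$ the two constants agree, because $\{j-1,j+1\}$ belongs to both classes. For $j=1,N$ there is only one class. Call the constant $r_j$. Taking $|S|=1$ shows that $r_j>0$.

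Every nonzero transfer-matrix entry of $\cK_j$ or $\cM_+$ adds one qubit to the support, or removes one, while a neighbor of that qubit is in the support. Hence $\cL'=\cS_r\cL_\bp\cS_r^{-1}$. By \eqref{eq:zero}, both $\alpha'_{X_N,Y_N}$ and $\alpha'_{X_jZ_{j+1},Y_j}$ vanish. By \eqref{eq:M} and \eqref{eq:K}, these are the conditions \eqref{eq:recursion}, and \eqref{eq:conj} then gives $\cL'=\cL_{r\bp}$.

If the entries of $\bp$ are nonnegative, $x\mapsto a_jx-b_j/x$ is strictly increasing on $(0,\infty)$. By balance, $r_{j+1}=1$ then implies $r_j=1$.
\end{proof}

\subsection{Statistical distance between balanced chains}

Now suppose that $r$ satisfies the recursion in \eqref{eq:recursion} but $r_N\neq1$. Then $\cL_{r\bp}$ differs from a gauge transform of $\cL_\bp$ only on the last edge.

Fix $\lambda\in[1/2,1)$. For $r\in[\lambda,1/\lambda]^N$, let $\mathrm{SPAM}_r$ denote the choice
\[
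\rho_0=\cS_{\lambda r}\bigl[|0^N\rangle\langle0^N|\bigr],\qquad \cE=\cS_{\lambda/r},
\]
with entrywise division. This is independent depolarizing noise whose single-qubit visibilities lie in $[\lambda^2,1]$. We write $\mathrm{SPAM}_1$ when all $r_j=1$.

\begin{proposition}
\label{prop:distance}
Let $\bp$ and $r\bp$ be admissible, with $r\in[\lambda,1/\lambda]^N$, and let $\eta=|r_N-1/r_N|\in(0,1]$. Any protocol that distinguishes $(\cL_\bp,\mathrm{SPAM}_1)$ from $(\cL_{r\bp},\mathrm{SPAM}_r)$, with success probability at least $2/3$ under each, has total evolution time at least $1/(18\eta^2)$. It also uses at least
\[
\frac1{18\eta^2\,\bigl(N+4\ln(1/\eta)\bigr)}
\]
experiments, however long each one lasts.
\end{proposition}

\begin{proof}
The defect in \eqref{eq:conj} has norm of order $\eta$. To obtain a bound quadratic in $\eta$, we compare both models with a third one in which two jump operators are slightly tilted. Put $u=\frac12(r_N+1/r_N)$ and $v=\frac12(r_N-1/r_N)$, so that $\eta=2|v|$ and $0\leq u-1\leq v^2/2$.

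\emph{The intermediate model.}
Define
\[
J_1=\tfrac12X_N,\quad J_2=\tfrac12Z_{N-1}X_N,\qquad
\hat J_1=\tfrac12(X_N-ivY_N),\quad \hat J_2=\tfrac12Z_{N-1}(X_N+ivY_N).
\]
These operators satisfy
\begin{equation}
\label{eq:jumps}
\sum_kJ_k^\dagger J_k=\sum_k\hat J_k^\dagger J_k=\frac12I,\qquad \sum_k\hat J_k^\dagger\hat J_k=\frac{1+v^2}2I.
\end{equation}
By Lemma~\ref{lem:physical}, $\cL_\circ=\cL_\bp-\cD_{J_1}-\cD_{J_2}$ is a Lindbladian. So is
\[
\hat\cL=\cL_\circ+\cD_{\hat J_1}+\cD_{\hat J_2}=\cL_\bp-v\cM_-+\frac{v^2}4\bigl(\cD_{Y_N}+\cD_{Z_{N-1}Y_N}\bigr),
\]
where the second equality follows from \eqref{eq:M} and \eqref{eq:jumps}. Fix an experiment with evolution time $t$. Let $p$, $\hat p$, and $q$ be its outcome distributions under $(\cL_\bp,\mathrm{SPAM}_1)$, $(\hat\cL,\mathrm{SPAM}_1)$, and $(\cL_{r\bp},\mathrm{SPAM}_r)$, respectively.

\emph{Comparing $\hat p$ with $q$.}
Since $-v\cM_-=\cM(1/r_N)-u\cM_+$, Eq.~\eqref{eq:conj} gives $\cS_r\hat\cL\cS_r^{-1}=\cL_{r\bp}+\Delta$, where
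\[
\Delta=-(u-1)\cM(r_N)+\frac{v^2}4\bigl(\cD_{Y_N}+\cD_{Z_{N-1}Y_N}\bigr).
\]
In the induced trace norm, $\|\cM(r_N)\|\leq u+|v|\leq2$ by \eqref{eq:M}, and so $\|\Delta\|\leq2v^2$. Because $\cS_r$ commutes with the controls, $\hat p$ is also the distribution computed from the generator $\cL_{r\bp}+\Delta$ and $\mathrm{SPAM}_r$. Expand this evolution in a Dyson series in $\Delta$. All other factors are channels, so $\mathrm{TV}(\hat p,q)\leq\frac12(e^{2v^2t}-1)$. This is at most $2v^2t$ when $2v^2t\leq1$, and otherwise we use $\mathrm{TV}\leq1$. Hence
\begin{equation}
\label{eq:first}
H^2(\hat p,q)\leq2v^2t.
\end{equation}

\emph{Comparing $p$ with $\hat p$.}
For the analysis, adjoin a flag qubit in the state $|+\rangle$. Run the experiment with the Lindbladian made of $\cL_\circ$ and the jump operators $|0\rangle\langle0|\otimes J_k+|1\rangle\langle1|\otimes\hat J_k$. The joint state has the form
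\[
\frac12\begin{pmatrix}\rho&\sigma\\ \sigma^\dagger&\hat\rho\end{pmatrix}\succeq0,
\]
where $\rho$ evolves under $\cL_\bp$, $\hat\rho$ evolves under $\hat\cL$, and
\[
\dot\sigma=\cL_\circ[\sigma]+\sum_k\Bigl(J_k\sigma\hat J_k^\dagger-\tfrac12J_k^\dagger J_k\sigma-\tfrac12\sigma\hat J_k^\dagger\hat J_k\Bigr).
\]
By \eqref{eq:jumps}, $\Tr\dot\sigma=-(v^2/4)\Tr\sigma$. The controls preserve $\Tr\sigma$, so its final value is $e^{-v^2t/4}$. For each effect $E_o$ of the noisy measurement, positivity of the joint state gives $|\Tr[E_o\sigma]|\leq\sqrt{p(o)\hat p(o)}$. Summing over $o$ shows that $H^2(p,\hat p)\leq v^2t/4$. With \eqref{eq:first} and the triangle inequality,
\begin{equation}
\label{eq:rate}
H^2(p,q)\leq\bigl(\sqrt2+\tfrac12\bigr)^2v^2t\leq\eta^2t.
\end{equation}

\emph{Long experiments.}
By Lemma~\ref{lem:physical}, each of $\cL_\bp$ and $\cL_{r\bp}$ is the sum of a unital Lindbladian and $\frac14\sum_j(\cD_{X_j}+\cD_{Z_j})$. The first summand cannot increase the Hilbert--Schmidt norm. The second is self-adjoint, with eigenvalues at most $-1/2$ on traceless operators. Under any unitary control, the final state is thus within $2^{N/2}e^{-t/2}$ of $I/2^N$ in trace norm. Both measurement channels are unital, so $\mathrm{TV}(p,q)\leq2^{N/2}e^{-t/2}$. This is at most $\eta^2$ once $t\geq N+4\ln(1/\eta)$. Together with \eqref{eq:rate}, every experiment satisfies
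\begin{equation}
\label{eq:shot}
H^2(p,q)\leq\eta^2\bigl(N+4\ln(1/\eta)\bigr).
\end{equation}

\emph{Adaptive protocols.}
Fix the random seed. Let $p,q$ describe the first experiment, and let $H_o$ be the Hellinger distance between the remaining transcripts after outcome $o$. The squared distance between the full transcripts is
\[
H^2(p,q)+\sum_o\sqrt{p(o)q(o)}\,H_o^2\leq H^2(p,q)+\max_oH_o^2.
\]
By induction, the bounds \eqref{eq:rate} and \eqref{eq:shot} add up along the protocol. Averaging over the seed preserves them. A successful test needs $\mathrm{TV}\geq1/3$, hence $H^2\geq1/18$, and both claims follow.
\end{proof}

\section{Lower bounds for boundary-induced invariants}

\subsection{The doubly exponential bound}

For $z\in[-1/3,1/3]$, set
\[
z_j=z^{2^{j-1}},\qquad x_j=\frac{1+z_j}{1-z_j},\qquad
\bp(z)=\Bigl(\frac{x_j}4,\,-\frac1{4x_j},\,\frac{x_{j+1}}2,\,0\Bigr)_{j=1}^{N-1},
\]
and write $\cL_z=\cL_{\bp(z)}$. The substitution $x=(1+\zeta)/(1-\zeta)$ is a bijection from $(-1,1)$ onto $(0,\infty)$, and it turns Newton's iteration into squaring:
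\begin{equation}
\label{eq:square}
\frac12\Bigl(x+\frac1x\Bigr)=\frac{1+\zeta^2}{1-\zeta^2},\qquad x-\frac1x=\frac{4\zeta}{1-\zeta^2}.
\end{equation}
Thus $\bp(z)$ is admissible, and $\bp(z)=x\bp(0)$. By \eqref{eq:h}, the coefficient of $Z_2Z_3$ in the Hamiltonian of $\cL_z$ is
\[
h(z)=\frac{z^2}{8(1-z^4)}.
\]
By \eqref{eq:K}, $\cL_z$ and $\cL_{-z}$ differ only in the signs of $h_{Z_1Z_2}$ and $\alpha_{Z_1,Z_2}=-\alpha_{Z_2,Z_1}$.

\begin{theorem}[Doubly exponential cost of an identifiable invariant]
\label{thm:main}
Let $N\geq3$ and $\lambda\in[1/2,1)$, and let $0<\epsilon\leq\frac1{16}\bigl(\frac{1-\lambda}{1+\lambda}\bigr)^2$.
\begin{enumerate}
\item The coefficient $h_{Z_2Z_3}$ is invariant at every $\cL_z$, and $\cL_0$ is rigid. If $\cL_z$ is paired with fully visible SPAM noise, then every model with locally visible SPAM noise and the same outcome distributions has Lindbladian $\cL_z$ or $\cL_{-z}$.

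\item Suppose a protocol estimates $h(z)$ to error $\epsilon$ with probability at least $2/3$, for every $z$ and all independent depolarizing SPAM noise with single-qubit visibilities in $[\lambda^2,1]$. Let
\[
\Lambda=(16\epsilon)^{-2^{N-1}}.
\]
Then its total evolution time is at least $\Lambda/300$, and it uses at least $\Lambda/(900\ln\Lambda)$ experiments.

\item Let $\Lambda'=(7\epsilon)^{-2^{N-1}}$. On this family, under any locally visible SPAM noise, $\Or(\Lambda'\log^4\Lambda')$ experiments of duration $\Or(1)$ suffice to estimate $h(z)$ to error $\epsilon$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, apply Proposition~\ref{prop:orbit} to $\bp(z)$ and write $r_jx_j=(1+\zeta_j)/(1-\zeta_j)$. By \eqref{eq:square}, the conditions \eqref{eq:recursion} become $\zeta_{j+1}=\zeta_j^2$ and $\zeta_N=z_N$. Hence $\zeta_1=\pm z$, and the transformed Lindbladian is $\cL_{\pm z}$. This proves the statements about invariance. The statement about outcome distributions follows because the gauge supplied by Corollary~\ref{cor:equivalent} has $g_S>0$ for $|S|\leq2$.

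For the second claim, take $z=4\sqrt\epsilon\leq(1-\lambda)/(1+\lambda)$. Then $1\leq x_j\leq1/\lambda$ and $z^{2^N}=1/\Lambda$. Since $h(z)-h(0)>2\epsilon$, the protocol distinguishes $(\cL_0,\mathrm{SPAM}_1)$ from $(\cL_z,\mathrm{SPAM}_x)$. Proposition~\ref{prop:distance} applies with $\eta=4z_N/(1-z_N^2)$. As $z_N^2=1/\Lambda\leq3^{-8}$, we have $18\eta^2\leq300/\Lambda$. Moreover $N\leq\ln\Lambda$ and $4\ln(1/\eta)\leq2\ln\Lambda$. These inequalities give both bounds.

For the third claim, consider the last edge. There $T_{YZ,XI}=x_N/2$ and $T_{XZ,XI}=1$. These two entries have the same input support and the same output support, so \eqref{eq:signals} gives
\[
x_N=2\,\dot F_{YZ,XI}(0)\big/\dot F_{XZ,XI}(0),
\]
with denominator at least $\kappa^2$. By Lemma~\ref{lem:signals}, the stated number of experiments determines $z_N$ to error $(7\epsilon)^n$, where $n=2^{N-2}$. Clip the estimate to $[0,9^{-n}]$. Since $z_N=(z^2)^n$, and $|y^{1/n}-y'^{1/n}|\leq|y-y'|^{1/n}$ for $y,y'\geq0$, this determines $z^2$ to error $7\epsilon$. Finally, $w\mapsto w/(8(1-w^2))$ is $\frac17$-Lipschitz on $[0,1/9]$.
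\end{proof}

The same chain shows how quickly invariance can be lost away from the boundary. Note that $\cL_0$ has fixed rational coefficients and the same coupling $\cK(\frac14,-\frac14,\frac12,0)$ on every edge.

\begin{corollary}[Instability under weak dissipation]
\label{cor:fragile}
Let $0<\gamma\leq1$ and $\lambda=1/2$. The model $(\cL_0+\gamma\cD_{Y_N},\mathrm{SPAM}_1)$ has exactly the same outcome distributions as another nearest-neighbor model with depolarizing SPAM noise, whose coefficient $h_{Z_2Z_3}$ is larger by more than
\[
\frac18\min\Bigl\{\frac19,\ (\gamma/2)^{2^{1-N}}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Take $z=\min\{1/3,(\gamma/2)^{2^{-N}}\}$, and put $u=\frac12(x_N+1/x_N)$ and $v=\frac12(x_N-1/x_N)$. By \eqref{eq:conj},
\[
\cS_x(\cL_0+\gamma\cD_{Y_N})\cS_x^{-1}=\cL_z+(u-1)\cM_++v\cM_-+\gamma\cD_{Y_N}.
\]
The added terms leave the Hamiltonian of $\cL_z$ unchanged. They alter its Kossakowski matrix on three disjoint pairs of labels on the last edge: $(ZZ,ZI)$, $(ZX,ZY)$, and $(IX,IY)$. That matrix is at least $1/4$ on $\mathsf D$, so it remains positive semidefinite provided the three matrices
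\[
\frac14\begin{pmatrix}1&1-u\\1-u&1\end{pmatrix},\qquad
\frac14\begin{pmatrix}1&iv\\-iv&1\end{pmatrix},\qquad
\frac14\begin{pmatrix}1&-iv\\iv&4\gamma\end{pmatrix}
\]
are positive semidefinite. They are, because $0\leq u-1\leq v\leq1$ and $v^2/4=z_N^2/(1-z_N^2)^2\leq2z^{2^N}\leq\gamma$. Paired with $\mathrm{SPAM}_x$, the transformed Lindbladian reproduces all outcome distributions, and its coefficient is $h(z)>z^2/8$.
\end{proof}

\subsection{An exponential bound on an open set of couplings}

Balanced lists form a vector space of dimension $3(N-1)$. Let $\mathcal U$ be its open subset defined by
\[
\tfrac18<a_j<\tfrac16,\qquad0<b_j<\tfrac1{12},\qquad\tfrac12<c_j<\tfrac23\qquad(1\leq j<N).
\]

\begin{theorem}
\label{thm:open}
Let $\lambda\in[1/2,1)$ and $\tau=1/\lambda-1$. For every $\bp\in\mathcal U$ there is $r\in[1,1/\lambda]^N$ such that $\cL_\bp$ and $\cL_{r\bp}$ are rigid Lindbladians whose coefficients $h_{Z_1Z_2}$ differ by more than $\tau/192$. Distinguishing $(\cL_\bp,\mathrm{SPAM}_1)$ from $(\cL_{r\bp},\mathrm{SPAM}_r)$ with probability $2/3$ takes total evolution time at least $4^N/(288\tau^2)$.
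\end{theorem}

\begin{proof}
On $\mathcal U$ we have $d_j=c_j-a_j+b_j\in(\frac13,\frac23)$. Set $r_1=1+\tau$ and solve the recursion in \eqref{eq:recursion} forward, ignoring the condition on $r_N$. Both sides are increasing bijections from $(0,\infty)$ to $\mathbb R$, so the solution is unique, and balance gives $r_j>1$. Subtracting the balance equation,
\[
c_j(r_{j+1}-1)\leq a_j(r_j-1)+b_j(1-1/r_j)\leq(a_j+b_j)(r_j-1)\leq\tfrac12c_j(r_j-1).
\]
Hence $r_j\leq1+2^{1-j}\tau$, and $r\bp$ is admissible with positive entries. Both Lindbladians are rigid by Proposition~\ref{prop:orbit}. By \eqref{eq:h}, the coefficients differ by $\tau(a_1-b_1/r_1)/8>\tau/192$. Proposition~\ref{prop:distance} applies with $\eta\leq2(r_N-1)\leq2^{2-N}\tau$.
\end{proof}

\subsection{An invariant that cannot be learned}

The proof of Proposition~\ref{prop:orbit} passes the gauge constraint from one edge to the next through a Pauli operator of weight three. Local visibility with $\mathsf k=2$ allows the measurement to erase such operators.

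\begin{theorem}
\label{thm:blind}
For every $N\geq4$ there are two models on the chain with identical outcome distributions in every experiment, such that both Lindbladians are rigid, both SPAM noises are locally visible with $\kappa=1/252$, and $h_{Z_1Z_2}$ equals $1/16$ in one and $1/8$ in the other.
\end{theorem}

\begin{proof}
Let $\cL$ be the balanced chain with parameters $(\frac12,0,\frac12,0)$ on every edge. Let $\cL'=\cL+\cK_1$, which has parameters $(1,0,1,0)$ on the first edge. Both are rigid by Proposition~\ref{prop:orbit}, and \eqref{eq:h} gives the stated coefficients.

Let $\mathsf W$ be the span of the Paulis whose support contains $\{1,2,3\}$. Since $b_j=d_j=0$, the only qubit that $\cL$ or $\cL'$ can remove from a support is qubit $N\geq4$. So $\mathsf W$ is invariant under both generators, as well as under all controls and gauges.

Let $\cG$ be the gauge with $g_S=2$ if $\{1,2\}\subseteq S$ and $g_S=1$ otherwise. We claim that the range of $\cL'\cG-\cG\cL$ lies in $\mathsf W$. The gauge commutes with the Pauli noise, with $\cK_j$ for $j\geq3$, and with $\cM_+$. The term $\cK_1$ is nonzero only on Paulis supported on exactly one of qubits $1,2$, and its outputs are supported on both. Hence $\cG\cK_1=2\cK_1\cG$. What remains is $\cK_2\cG-\cG\cK_2$. This annihilates any Pauli that is trivial on qubit $1$. It sends every other Pauli into $\mathsf W$, because the outputs of $\cK_2$ are supported on both qubits $2,3$. This proves the claim.

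To choose the SPAM noise, observe that a three-qubit map $P\mapsto\mu_PP$, with $\mu_I=1$ and all other $\mu_P\in[0,1/63]$, is a Pauli channel. Indeed, its error probabilities $\frac1{64}\sum_P(-1)^{\langle P,R\rangle}\mu_P$ are nonnegative. Let $\cE_{\mathrm p}$ have $\mu_P=1/126$ for all $P\neq I$. Let $\cE$ have $\mu_P=1/126$ in weights one and two, and $\mu_P=0$ in weight three. Apply these channels to qubits $1,2,3$, and set
\[
\rho_0=\cE_{\mathrm p}\bigl[|0^N\rangle\langle0^N|\bigr],\qquad\rho_0'=\cG[\rho_0],\qquad\cE'=\cE\cG^{-1}.
\]
By the observation, $\cG\cE_{\mathrm p}$ and $\cE'$ are also channels. All visibilities on sets of size at most two are at least $1/252$.

On the quotient by $\mathsf W$, the map $\cG$ intertwines the two controlled evolutions. The final states of any experiment therefore satisfy $\rho'-\cG[\rho]\in\mathsf W$. Since $\cE'$ annihilates $\mathsf W$, we get $\cE'[\rho']=\cE[\rho]$.
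\end{proof}

\section{Upper bounds for boundary-induced invariants}

\subsection{All invariants under full visibility}

We now limit how large the exponent of $1/\epsilon$ can be. We use the following quantitative {\L}ojasiewicz inequality.

\begin{fact}[{\cite[Theorem~1]{BM}}]
\label{fact:loj}
Let $\Omega\subset\mathbb R^n$ be compact, and let $\Phi,\Psi:\Omega\to\mathbb R$ be continuous with $\Phi^{-1}(0)\subseteq\Psi^{-1}(0)$. Suppose that $\Omega$ and the graphs of $\Phi,\Psi$ are defined by quantifier-free formulas in polynomials of degree at most $D$, where $D\geq2$. Then $|\Psi|^{\nu_0}\leq C|\Phi|$ on $\Omega$, for some constant $C$ and some $\nu_0\leq(8D)^{2(n+7)}$.
\end{fact}

\begin{theorem}
\label{thm:ceiling}
Fix the patches and a component $f$, and consider the class of bounded-degree local models with fully visible SPAM noise. There is a protocol that, given $\delta$ and a budget of experiments, outputs an interval with the following properties. For every model in the class, with probability at least $1-\delta$:
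\begin{enumerate}
\item the interval contains $f(\cL)$;
\item if $f$ is invariant at $\cL$, $0<\epsilon\leq1$, and the budget is at least $C\epsilon^{-\nu}\log(2/\delta)$, then the interval has length at most $\epsilon$.
\end{enumerate}
Here $C$ depends on the model, and $\nu=2^{\Or(N^2)}$. For the class of chains with uncorrelated SPAM noise, the same holds with $\nu=2^{\Or(N)}$. For $f=h_{Z_2Z_3}$ on that class, no protocol achieves $\nu<2^{N-1}$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:signals}, with $w=N$, to estimate all the numbers in \eqref{eq:signals} to the accuracy $\xi$ that the budget allows, with total failure probability $\delta$. Call a model in the class a \emph{candidate} if its values are within $\xi$ of the estimates. Output the smallest interval containing $f(\cL')$ for all candidates. When the estimates are accurate, the true model is a candidate, which gives the first property.

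From now on, constants may depend on the true model. A candidate satisfies $|m'_Ss'_S-m_Ss_S|\leq2\xi$. Visibilities are at most $1$, so for small $\xi$ we have $s'_S\geq m'_Ss'_S\geq m_Ss_S/2$. The factors $g_S=s'_S/s_S$ thus lie in a fixed interval $[1/B,B]$. Taking the ratio used in Corollary~\ref{cor:equivalent} gives
\begin{equation}
\label{eq:approx}
T'_{PQ}=(g_P/g_Q)\,T_{PQ}+\Or(\xi).
\end{equation}

We eliminate the exponentially many $g_S$ before applying Fact~\ref{fact:loj}. Form a multigraph on the subsets of $[N]$, with an edge $e$ from $\supp Q$ to $\supp P$ for each nonzero $T_{PQ}$. The ratio $y_e=T'_{PQ}/T_{PQ}$ is linear in the $\Or(N)$ components of $\cL'$. Let $\Omega$ be the set of Lindbladians $\cL'$ in the class with all $y_e\geq1/(2B^2)$. It is compact. Expressing positivity by principal minors, it is defined by polynomials of degree $\Or(N)$. Put $\Psi=f(\cL')-f(\cL)$ and
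\[
\Phi=\sum_{P,Q:\,T_{PQ}=0}(T'_{PQ})^2+\sum_{\Gamma}\Bigl(\prod_{e\in\Gamma_+}y_e-\prod_{e\in\Gamma_-}y_e\Bigr)^2.
\]
Here $\Gamma$ ranges over the simple cycles of the underlying undirected multigraph, including those of lengths one and two. The sets $\Gamma_\pm$ contain its forward and backward edges. The degree of $\Phi$ is at most $2^{N+1}$.

If $\Phi=0$ at a point of $\Omega$, then $\ln y_e$ has zero circulation around every cycle, so it is a difference of vertex potentials. Exponentiating these gives a gauge with positive factors that takes $\cL$ to $\cL'$. Invariance of $f$ then gives $\Psi=0$. Fact~\ref{fact:loj} therefore applies, with $\nu_0=2^{\Or(N^2)}$.

By \eqref{eq:approx}, for small $\xi$ every candidate lies in $\Omega$ and has $\Phi=\Or(\xi^2)$. The interval thus has length $\Or(\xi^{2/\nu_0})$. Taking $\xi$ to be a small multiple of $\epsilon^{\nu_0/2}$, and absorbing the logarithms, gives the second property with $\nu=\nu_0+1$.

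For a chain with uncorrelated SPAM noise, $g_S=\prod_{j\in S}g_j$, and we keep $g_1,\dots,g_N\in[1/B,B]$ as variables. The sparsity graph of $\alpha'$ is an interval graph whose maximal cliques consist of the $15$ nonidentity Paulis on an edge. It is therefore chordal. A positive semidefinite matrix with a chordal sparsity pattern is a sum of positive semidefinite matrices supported on the maximal cliques \cite{AHMR}. We may thus take as coordinates on $\Omega$ the $g_j$, the Hamiltonian coefficients in $[-1,1]$, and one positive semidefinite $15\times15$ block per edge with diagonal entries at most $1$. This uses $\Or(N)$ variables and constraints of degree at most $15$. Let
\[
\Phi=\sum_{P,Q}\bigl(g_{\supp Q\setminus\supp P}\,T'_{PQ}-g_{\supp P\setminus\supp Q}\,T_{PQ}\bigr)^2,
\]
summed over the pairs that agree outside some edge. All other entries of $T$ and $T'$ vanish. This polynomial has degree at most $6$, vanishes only if $\cL'=\cS_g\cL\cS_g^{-1}$, and is $\Or(\xi^2)$ on candidates. Fact~\ref{fact:loj} now gives $\nu_0=2^{\Or(N)}$.

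Finally, suppose a protocol has both properties for $f=h_{Z_2Z_3}$. Run it with $\delta=1/3$ and the budget required at $(\cL_0,\mathrm{SPAM}_1)$, and let $z=4\sqrt\epsilon$. Testing whether the interval contains $h(z)$ distinguishes this model from $(\cL_z,\mathrm{SPAM}_x)$. By the proof of Theorem~\ref{thm:main}, that takes at least $\Lambda/(900\ln\Lambda)$ experiments. Letting $\epsilon\to0$ forces $\nu\geq2^{N-1}$.
\end{proof}

\subsection{Invariants certified by local conditions}

The first sufficient condition of Ref.~\cite{FST} for the invariance of $h_P$ requires $\alpha_{U,U}\alpha_{V,V}=0$ for all nonidentity $U,V$ with $U\star V=P$. The second applies to odd weight, and requires this only when $U,V$ are restrictions of $P$ to complementary subsets of its support \cite[Theorems~31 and~32]{FST}. Writing $S=\supp P$, define
\[
\gamma_P=\begin{cases}
\max\{|\alpha_{U,V}|:U,V\neq I,\ U\star V=P\},&|S|\text{ even},\\
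\max\{|\alpha_{P_R,P_{S\setminus R}}|:\varnothing\neq R\subsetneq S\},&|S|\text{ odd},
\end{cases}
\]
where an empty maximum is zero. By positivity, either condition implies $\gamma_P=0$. After a perturbation whose coefficients have modulus at most $\gamma$, we still have $\gamma_P\leq\gamma$.

\begin{theorem}
\label{thm:efficient}
For bounded-degree local Lindbladians with locally visible SPAM noise, and $0<\epsilon,\delta\leq1/2$, there is a protocol using $\Or(\epsilon^{-2}\log^4(2/\epsilon)\log(N/\delta))$ experiments of duration $\Or(1)$ whose estimates satisfy
\[
|\hat h_P-h_P|\leq\epsilon+\Or(\gamma_P)\qquad\text{for all }P
\]
with probability at least $1-\delta$. The constants depend only on $\mathsf k,\mathsf d,\kappa$.
\end{theorem}

\begin{proof}
Fix $P$ supported in a patch, and suppose that the signals used below are known to error $\xi$, a small constant multiple of $\epsilon$.

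\emph{Even weight.}
Choose a single-qubit Pauli $Q$ that anticommutes with $P$. Write $-i[P,Q]=2\sigma Q'$, where $\sigma=\pm1$ and $Q'=P\star Q$. Only the sector $\mathsf V_P$ contributes to transitions between $Q$ and $Q'$, and it contains $\Or(1)$ dissipative terms of $\cL$. Hence $T_{Q'Q}=2\sigma h_P+\Or(\gamma_P)$ and $T_{QQ'}=-2\sigma h_P+\Or(\gamma_P)$. With $\mu=m_{Q'}/m_Q\in[\kappa,1/\kappa]$, Eq.~\eqref{eq:signals} gives
\[
\frac{\sigma\dot F_{Q'Q}(0)}{2F_{QQ}(0)}=\mu h_P+\Or(\gamma_P),\qquad
-\frac{\sigma\dot F_{QQ'}(0)}{2F_{Q'Q'}(0)}=\frac{h_P}\mu+\Or(\gamma_P).
\]
Choose $\hat h_P\in[-1,1]$ and $\hat\mu\in[\kappa,1/\kappa]$ so that $(\hat\mu\hat h_P,\hat h_P/\hat\mu)$ is closest to the estimated left-hand sides. The true pair $(h_P,\mu)$ is a feasible choice, so $\hat h_P$ is within $\Or(\xi+\gamma_P)$ of both $h_P\mu/\hat\mu$ and $h_P\hat\mu/\mu$. Since $h_P$ lies between these two numbers, the bound follows.

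\emph{Odd weight.}
We use the superoperator from the proof of \cite[Theorem~32]{FST}, acting on the qubits in $S$:
\[
\mathcal W=\bigotimes_{j\in S}[P_{\{j\}},\cdot\,]=\sum_{R\subseteq S}(-1)^{|S\setminus R|}P_R\cdot P_{S\setminus R}.
\]
Its transfer matrix $W_{UV}$ vanishes unless $\supp U=\supp V=S$. For Paulis $E,Q$ on the complement of $S$, define
\[
w_E=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\chi_{P_R\otimes E,\,P_{S\setminus R}\otimes E},\qquad
\varphi(Q)=4^{-|S|}\sum_{U,V}\overline{W_{UV}}\,T_{U\otimes Q,\,V\otimes Q}.
\]
The maps $U\cdot V$ on $S$ are orthogonal with squared norm $4^{|S|}$, so $\varphi(Q)=\sum_E(-1)^{\langle E,Q\rangle}w_E$. Since $|S|$ is odd,
\[
w_I=\chi_{P,I}-\chi_{I,P}+\Or(\gamma_P)=-2ih_P+\Or(\gamma_P).
\]

It remains to estimate $w_I$. Let $\ell=\mathsf k-|S|$. If $Q$ has weight at most $\ell$, each entry of $T$ in $\varphi(Q)$ connects two Paulis with the same support, of size at most $\mathsf k$. Such an entry is a ratio of the signals in \eqref{eq:signals}, with denominator at least $\kappa^2$. So these values of $\varphi$ are known to error $\Or(\xi)$.

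By locality, $w_E=0$ unless $S\cup\supp E$ lies in a patch. Hence $\varphi$ is a sum of functions that each depend on at most $\ell$ qubits, all within a set $S'$ of size $\Or(1)$. For $Q$ of weight greater than $\ell$, this implies
\[
\sum_{R\subseteq\supp Q}(-1)^{|R|}\varphi(Q_R)=0.
\]
These relations determine $\varphi$ on all Paulis supported in $S'$, by induction on the weight, and they amplify errors by $\Or(1)$. The average of $\varphi$ over those Paulis is $w_I$.

Both cases use $\Or(1)$ signals of weight at most $\mathsf k$, supported in patches that contain $S$. The resulting $\Or(N)$ signals split into $\Or(1)$ groups with disjoint supports. Lemma~\ref{lem:signals} and a union bound complete the proof.
\end{proof}

\section{Conclusion}

The efficient guarantees of Ref.~\cite{FST} extend to the boundary-induced invariants certified there, with an error that grows at most linearly under added dissipation. They do not extend to boundary-induced invariants in general. Positivity can carry a gauge constraint along an entire chain while squaring the available signal at every site. Under local visibility alone, the constraint can be altogether unobservable. Gauge invariance, identifiability, and efficient learnability are therefore three different properties, already for nearest-neighbor dynamics in one dimension.

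Two questions remain. For general patches and fully visible correlated SPAM noise, we have located the worst-case exponent only between $2^{N-1}$ and $2^{\Or(N^2)}$. In addition, our hard instances satisfy linear relations among their coefficients beyond the absence of $Y$ errors, so they do not settle the cost for a typical Lindbladian with a prescribed Kossakowski kernel. Knowing that cost would indicate when complete positivity can be relied on as a calibration tool.

\end{document}
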